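# Breaking the Symmetry in Recursive Reconstruction on Periodic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A random bit is broadcast down a periodic tree, and each edge flips it with probability $\epsilon$. The tree is built from copies of a finite tree $T$ whose $d\ge2$ leaves all lie at level $h$. We estimate the root recursively, with each copy of $T$ reporting one bit. Mossel found the critical $\epsilon$ for rules which treat 0 and 1 alike. We ask whether this symmetry, which the labeling itself has, costs anything. We find the exact critical $\epsilon$ for arbitrary randomized rules, which may change from layer to layer but are common to all copies in a layer. It depends only on $d$ and $h$. It equals Mossel's value for every odd $d$, and is strictly larger for every even $d$. On the binary tree it is $(3-\sqrt5)/8$, while symmetric rules tolerate no noise. The proof combines a sharp inequality for binomial tails with a domination lemma for asymmetric messages.

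## 1 Introduction and Main Results

Let $T$ be a finite rooted tree with $d\geq2$ leaves, all at level $h$. Put $T_1=T$, and obtain $T_n$ by attaching a copy of $T$ to every leaf of $T_{n-1}$. Thus $T_n$ has $n$ *layers* of copies of $T$, which we number from the leaves up. The root gets a uniform label in $\{0,1\}$. Every other vertex copies the label of its parent, with an independent error of probability $\epsilon\le1/2$. We write $\theta=1-2\epsilon$.

An unrestricted algorithm can guess the root from the leaves, with an advantage independent of $n$, if $d\theta^{2h}>1$, and cannot if $d\theta^{2h}<1$ (Evans, Kenyon, Peres and Schulman [3]). Mossel [8] studied algorithms which repeatedly replace the $d$ bits below a copy of $T$ by a single bit. He found that majority is best, and that it succeeds exactly when $c_d\theta^h>1$, where

$$c_d=2^{1-d}\lceil d/2\rceil\binom d{\lceil d/2\rceil}.$$

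His recursion follows one number, the probability that a message is correct. This presupposes a *symmetric* rule, one whose output is complemented when all its inputs are (see [5]). Since the labeling is symmetric, the assumption looks harmless. We ask whether it is.

**Definitions 1.1:**

1. A *rule* is a function $\mathbf A:\{0,1\}^d\to[0,1]$, giving the probability of the output 1.
2. A *layered algorithm* for $T_n$ consists of a function $\mathbf A_0:\{0,1\}\to[0,1]$ and rules $\mathbf A_1,\dots,\mathbf A_n$. Each leaf applies $\mathbf A_0$ to its label to produce a one-bit message. Each copy of $T$ in layer $k$ applies $\mathbf A_k$ to the messages at its leaves to produce the message at its root. All coins are independent, and the last message is the guess.
3. The problem is *one-bit solvable* if, for some $\delta>0$ and every $n$, some layered algorithm for $T_n$ is correct with probability at least $1/2+\delta$.

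Let $F(p)=\mathbf P[\mathrm{Bin}(d,p)>d/2]$. Let $p_*$ be the unique solution of $F(p)=1-p$ in $(0,1)$, and put

$$\kappa_d=F'(p_*).$$

**Theorem 1.2:** *Let $T$ have $d\ge2$ leaves, all at level $h$. The problem is one-bit solvable if and only if*

$$\kappa_d(1-2\epsilon)^h>1.$$

*When this holds, one randomized rule can be used in all layers and for all $n$.*

**Proposition 1.3:** *For odd $d$, $\kappa_d=c_d$. For even $d$,*

$$c_{d-1}=c_d<\kappa_d<c_{d+1},\qquad \kappa_d/c_d=1+\tfrac1{2d}+o(\tfrac1d).$$

So symmetry is free for every odd $d$ and costly for every even $d$. With symmetric rules every second leaf is useless, whereas without symmetry every leaf raises the threshold. For $d=2$ we have $\kappa_2=\sqrt5-1$. The first critical values of $\epsilon$ for $h=1$ are:

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| symmetric rules [8] | 0 | .1667 | .1667 | .2333 | .2333 |
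| layered algorithms | .0955 | .1667 | .2025 | .2333 | .2533 |
| all algorithms [3] | .1464 | .2113 | .2500 | .2764 | .2959 |

The closest earlier work is by Jain, Koehler, Liu and Mossel [5]. They studied layered algorithms on regular trees, and proved that for any finite message alphabet the threshold lies strictly below the unrestricted one. Their bounds do not identify it, even for one bit.

The optimal rule is essentially majority with ties broken alternately towards 0 and 1. Such alternation is familiar elsewhere. For $d=2$ it is the AND–OR amplifier of Valiant [10], whose optimality among read-once formulas is due to Boppana [2]. It also appears in noisy computation [4, 9] and in broadcasting on directed acyclic graphs [6], where the noise acts differently and the threshold is $(3-\sqrt7)/4$. For even $d$ it improves error exponents in relay trees with independent observations [11]. We take from Moore and Shannon [7], Boppana and Unger [9] the idea of measuring amplification with a weight function.

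In Section 2 we construct a weight which gives the exact constant for every $d$, and prove Proposition 1.3. Section 3 gives the algorithm. In Section 4 we prove a new domination lemma and deduce the upper bound for all shapes of $T$. Section 5 shows why the domination lemma of [3], used in [8], does not suffice, and lists some open problems.

## 2 Regular Trees

When $h=1$, the inputs of a rule are i.i.d. given the label of the root. This section treats such inputs. Let $f(p)=f_{\mathbf A}(p)$ be the probability that $\mathbf A$ outputs 1 when each input is 1 with probability $p$. We write

$$q=1-p,\qquad x=2p-1,\qquad y=2f(p)-1,\qquad g=f'(p)=dy/dx .$$

The depth plays no role here, and in this section $n$ stands for $d-1$.

**Definition 2.1:** *A weight is an even concave function $w:(-1,1)\to(0,1]$ such that $1/w$ is integrable and*

$$U(\varphi)=(\cos\varphi)^{7/6}/w(\sin\varphi)$$

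*is convex on $(-\pi/2,\pi/2)$. We set $w(\pm1)=0$.*

For example, $(1-x^2)^\alpha$ is a weight for $2/3\le\alpha<1$. The condition on $U$ is needed only in Section 4.

**Proposition 2.2:** *For every $d\ge2$ there is a weight $w$ such that, for all rules and all $p\in(0,1)$,*

$$|g|\,w(x)\le\kappa_d\,w(y).\tag{1}$$

If $S$ is the number of ones among the inputs, then $g=\mathbf E[\mathbf A\cdot(S-dp)]/pq$. So for given $p$ and $f(p)$, the largest $g$ is attained by a mixture of two rules of the form $\mathbf 1_{S>i}$, constants included. Negative $g$ is handled by passing to $1-\mathbf A$. As $w$ is even and concave, it suffices to prove (1) for the *threshold rules* $\mathbf 1_{S>i}$, $0\le i\le n$. For these,

$$g=\frac{d!}{i!\,l!}\,p^iq^l,\qquad l=n-i .$$

By symmetry we assume $i\ge l$.

### 2.1 Threshold Rules and Odd $d$

Put

$$\Gamma_{i,l}=g\cdot\Big(\frac{1-x^2}{1-y^2}\Big)^{2/3},\qquad G_{i,l}=\max_x\ g\cdot(1-x^2)^{2/3}.$$

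**Lemma 2.3:** *For all $p\in(0,1)$:*

*(a) $\Gamma_{n,0}\le d^{1/3}$.*

*(b) If $i=l$, then $\Gamma_{i,l}\le G_{i,l}=c_d$.*

*(c) If $l\ge1$ and $i\ge l+2$, then $\log(\Gamma_{i,l}/G_{i,l})\le0.07/(l+2)^2$.*

**Proof:** We have $\Gamma_{n,0}=d\,p^{n/3}(1+p+\dots+p^n)^{-2/3}$, so (a) follows from the AM–GM inequality.

Let $N=d+1/3$, $p_0=(i+2/3)/N$ and $q_0=1-p_0$. The maximum defining $G$ is attained at $p_0$. We first show that $\Gamma$ is quasi-concave.

Regard $K=g^{3/2}pq$ as a function of $f$, so that $\Gamma^{3/2}=K/(f(1-f))$. With $u=g^{-1/2}$, and primes denoting $d/dp$,

$$K_f=-\tfrac32N(p-p_0)/u,\qquad K_{ff}=-\tfrac32N\big(u-(p-p_0)u'\big),\qquad (K_{ff})'=\tfrac32N(p-p_0)u''.$$

Since $u$ is strictly log-convex, $K_{ff}$ strictly decreases and then strictly increases. If $\Gamma$ were not quasi-concave, some function $K-\lambda f(1-f)$ would be positive, negative and positive at three successive points. It vanishes at $0$ and $1$, so it would have a local minimum between two interior local maxima. This contradicts the shape of $K_{ff}$.

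When $i=l$, $\Gamma$ is also even in $x$. It is therefore largest at $x=0$, which gives (b).

For (c), define $\zeta$, with the sign of $p-p_0$, by $g\cdot(1-x^2)^{2/3}=Ge^{-\zeta^2/2}$. We use the inequality

$$t-1-\log t\le (t-1)^2/(2t^{2/3})\qquad(t>0).$$

Indeed, with $t=z^3$, the right side minus the left side vanishes at $z=1$ and has derivative $(z^3-1)(z-1)^2(2z+1)/z^3$. Applying this to $p/p_0$ and $q/q_0$, and then using Hölder's inequality, we get

$$\frac{\zeta^2}{2N}=p_0\log\frac{p_0}p+q_0\log\frac{q_0}q\le\frac{(p-p_0)^2}{2(p_0q_0)^{1/3}(pq)^{2/3}}.$$

Let $\Phi$ be the standard normal distribution function. Since $dp/d\zeta=\zeta pq/(N(p-p_0))$, it follows that

$$\frac{df}{d\zeta}\le C\,\Phi'(\zeta),\qquad C=g(p_0)\sqrt{2\pi p_0q_0/N}.\tag{2}$$

Here $\log C=S_{2/3}(i)+S_{2/3}(l)-S_{1/3}(d)$, where

$$S_a(j)=(j+\tfrac12)\log(1+a/j)-a-r_j$$

and $r_j\in[\frac1{12j}-\frac1{360j^3},\frac1{12j}]$ is the remainder in Stirling's formula for $\log j!$. Use $\log(1+a/j)=2\operatorname{artanh}\frac a{2j+a}$ and $z\le\operatorname{artanh}z\le z+\frac{z^3}{3(1-z^2)}$. This gives

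$$S_{2/3}(j)\le\frac1{9j}-\frac1{27j(3j+1)}-r_j\le\frac1{36j},\qquad S_{1/3}(d)\ge\frac{2d-1}{12d(6d+1)}\ge\frac1{36(d+1)}.$$

Also $S_{2/3}(1)<0.0186$, so $S_{2/3}(l)\le0.0558/(l+2)$ for all $l\geq1$. Since $d+1=i+l+2$ and $i\ge l+2$, we have $S_{2/3}(i)-S_{1/3}(d)\le1/(72(l+2))$. Hence

$$C\le1+\delta,\qquad \delta:=0.071/(l+2)<0.024.$$

Integrating (2) from each end gives

$$|y|\le\delta+(1+\delta)(2\Phi(|\zeta|)-1).\tag{3}$$

Put $v=(1-e^{-3\zeta^2/4})^{1/2}$, so that $(\Gamma/G)^{3/2}=(1-v^2)/(1-y^2)$. This ratio is at least 1 at $\zeta=0$. At $\zeta=\pm1$ it is less than 1, because $|y|<0.724<v$. By quasi-concavity we need only consider $|\zeta|\le1$.

There we use Pólya's inequality $(2\Phi(|\zeta|)-1)^2\le1-e^{-2\zeta^2/\pi}$. Its right side is a convex function of $v^2$, so it is at most $0.8926\,v^2$, by comparison at $|\zeta|=1$. From (3),

$$y^2\le20\delta^2+\tfrac{20}{19}(1.024)^2(0.8926)\,v^2\le20\delta^2+(1-20\delta^2)v^2.$$

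Thus $\log(\Gamma/G)\le-\frac23\log(1-20\delta^2)\le13.5\,\delta^2$, and (c) follows. □

**Lemma 2.4:** *If $l\ge1$ and $i\ge l+2$, then*

$$\log\frac{G_{i-1,l+1}}{G_{i,l}}\ge\sum_{j=l+2}^i\frac1{6j^2}.$$

**Proof:** Up to a term depending only on $d$, $\log G_{i,l}=\omega(i)+\omega(l)$, where $\omega(r)=(r+\frac23)\log(r+\frac23)-\log r!$. So the left side is the sum of $2\omega(r)-\omega(r-1)-\omega(r+1)$ over $l<r<i$. With $z=r+2/3\geq 8/3$, this term equals

$$2\operatorname{artanh}\frac1{2z-1/3}-\sum_{k\ge1}\frac{z^{1-2k}}{k(2k-1)}\ \ge\ \Big(\frac1z+\frac1{6z^2}+\frac1{9z^3}\Big)-\Big(\frac1z+\frac7{36z^3}\Big).$$

The right side is $\frac1{6z^2}-\frac1{12z^3}\ge\frac1{6(z+1/3)^2}=\frac1{6(r+1)^2}$. □

For even $d$, the definition of $c_d$ gives $c_{d-1}=c_d$ and $c_{d+2}=(1+1/d)c_d$. Since $c_6=15/8$, induction yields

$$e^{0.03}d^{1/3}<c_d\qquad(d\ge5).\tag{4}$$

**Proof of Proposition 2.2 for odd $d$:** Here $p_*=1/2$ and $\kappa_d=c_d$. Take $w=(1-x^2)^{2/3}$, so that (1) reads $\Gamma_{i,l}\le c_d$. For $l=0$ use Lemma 2.3(a), together with (4) or $3^{1/3}<c_3$. For $i=l$ use (b). In the remaining cases, (c) and Lemma 2.4 give $\Gamma_{i,l}\le G_{i-1,l+1}\le G_{n/2,n/2}=c_d$. □

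### 2.2 Even $d$

Let $d=2m$, $c=c_d$, $\kappa=\kappa_d$ and $L=d/c=4^m/\binom{2m}m\geq2$. We use the standard Wallis bounds

$$\tfrac\pi2(d+\tfrac12)\le L^2\le\tfrac\pi2(d+\tfrac23).\tag{5}$$

In this subsection $g$ and $y$ refer to the central rule $(i,l)=(m,m-1)$, for which $f=F$. As functions of $x$,

$$g(x)=c(1+x)(1-x^2)^{m-1},\qquad y(x)=-1/L+\int_0^xg .$$

The function $g$ increases up to $x=1/n$ and decreases afterwards. By Bernoulli's inequality, $g\ge c$ on $[0,1/m]$.

Let $x_*=2p_*-1>0$, so that $y(x_*)=-x_*$ and $g(x_*)=\kappa$. Inequality (1) is an equality at $x_*$ for every weight, so its two sides must be tangent there. For $w=(1-x^2)^\alpha$ this dictates the exponent. We define $\alpha$ by

$$1-nx_*=2\alpha(1+\kappa)x_*.\tag{6}$$

Since $g\ge c$ on $[0,1/m]$, we have $x_*\le1/(d+L)\le1/(d+2)$. On $[0,1/(d+2)]$ we also have $g(x)/c\le1+x-(m-1)x^2$. So the mean of $g/c$ over $[0,x_*]$ lies between $1$ and $1+\frac{d+4}{3(d+2)^2}\le1+\frac1{3d}$. The equation $y(x_*)=-x_*$ and (6) now give

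$$d+L\le1/x_*\le d+L+\tfrac13,\qquad L+1\le2\alpha(1+\kappa)\le L+\tfrac43.\tag{7}$$

**Proof of Proposition 1.3:** The odd case was noted above. For even $d$ we have $0<x_*<1/d$, so $c<g(x_*)<c(1+1/d)=c_{d+1}$. By (5) and (7), $x_*\sim1/d$, which gives the expansion. □

**Lemma 2.5:** *We have $2/3<\alpha<\pi/4$. If $d\le10$, then $\alpha<3/4$. If $d\ge12$, then*

$$g(1/n)^2\le\frac n{2\alpha}+0.88.$$

**Proof:** For $d\le10$, solving the polynomial equation $y(x)=-x$ gives the following rounded values.

| $d$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $x_*$ | .23607 | .14441 | .10561 | .08380 | .06971 |
| $\kappa$ | 1.2361 | 1.6808 | 2.0270 | 2.3212 | 2.5817 |
| $\alpha$ | .7236 | .7320 | .7382 | .7426 | .7460 |

Let $d\ge12$. Then $L\ge4.43$ and $n/(L+4/3)\ge1.9$, since both quantities increase with $d$. By (5) and (7), $x_*\ge1/(3m)$. Hence

$$\kappa\ge c\Big(1+\frac1{3m}\Big)\Big(1-\frac{m-1}{9m^2}\Big)\ge\frac{d+4/9}L\ge\frac{2L}\pi-\frac2{9L}.$$

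By (7),

$$\frac n{2\alpha}\ge\frac{n(1+\kappa)}{L+4/3}\ge\frac{2n}\pi+\frac{0.1\,n}{L+4/3}\ge\frac{2n}\pi+0.19 .$$

In particular $\alpha<\pi/4$. Next, $g(1/n)^2/c^2=(1+\frac1n)^{n+1}(1-\frac1n)^{n-1}\le\frac n{n-1}$. So (5) gives

$$g(1/n)^2\le\frac2\pi\cdot\frac{n(n+1)^2}{(n-1)(n+3/2)}\le\frac2\pi(n+1.68)\le\frac{2n}\pi+1.07 .$$

This proves the last claim. It also gives $\kappa\le0.65L$, so $2\alpha\ge(L+1)/(1+0.65L)>4/3$. □

**Lemma 2.6:** *The central rule satisfies $g\cdot(1-x^2)^\alpha\le\kappa(1-y^2)^\alpha$.*

**Proof:** Put $s=1/\alpha$, $N=n+2\alpha$ and $t=nx-1$. Regard $K=g^s(1-x^2)$ as a function of $y$. Since $g'/g=-t/(1-x^2)$,

$$K_y=sg^{s-1}(1-Nx),\qquad M:=-K_{yy}=sg^{s-2}Q,$$

where

$$Q=N-(s-1)\Omega,\qquad\Omega=\frac{t(Nx-1)}{1-x^2}.$$

We must show that $R=K-\kappa^s(1-y^2)\le0$. This function vanishes at $y=\pm1$. By (6) it has a double zero at $y_*=-x_*$. Moreover $R_{yy}=2\kappa^s-M$.

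Suppose $R$ has a positive maximum. There $M\ge2\kappa^s$. Between that point and $y_*$, we have $R_{yy}>0$ somewhere. On the other side of $y_*$, we have $R_{yy}<0$ somewhere. Otherwise convexity would make $R$ vanish on that side, and hence everywhere by analyticity. So $M$ has a local minimum with value less than $2\kappa^s$. We show that there is no such point.

Differentiation gives

$$\frac{dM}{dx}=\frac{s(s-1)g^{s-2}}{1-x^2}\big(t(b-\Xi)-2\alpha\big),\tag{8}$$

where

$$b=\frac{(4-3s)N}{s-1},\qquad \Xi=\frac{(Nx-1)\big((2-s)t+2x\big)}{1-x^2}.$$

The function $\Xi$ is a constant plus positive multiples of $1/(1-x)$ and $1/(1+x)$, so it is convex. Its zeros are $(2-s)/r<1/N$, where $r=(2-s)n+2$.

*There is no local minimum with $x\le1/n$.* We claim that $\Xi+2\alpha/t$ strictly decreases on $(-1,1/n)$. For $n=1$ the poles at $x=1$ cancel, and the claim follows. Let $n\ge3$. For $x\le(2-s)/r$ both terms decrease. For larger $x$ we have $|t|\le2/r$, so $(2\alpha/t)'\le-\alpha nr^2/2<-12$, while

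$$\Xi'\le\Xi'(1/n)=\frac{2N+2\alpha r}{n(1-n^{-2})}+\frac{8\alpha}{n^3(1-n^{-2})^2}<7 .$$

This proves the claim. Since $t<0$, the sign of (8) can change only from plus to minus on this interval. For $n\geq 3$, (8) is negative at $x=1/n$.

*At a critical point $x_1>1/n$ we have $M\ge2\kappa^s$.* At such a point $b=\Xi+2\alpha/t>0$. Hence $\alpha>3/4$, and so $d\ge12$. On $[1/n,x_1]$ the function $\Xi$ increases, so $(2-s)\Omega\le\Xi\le b$ there. Using $4/\pi<s<4/3$, we obtain

$$Q\ge\frac{2(s-1)N}{2-s},\qquad\Omega\le0.91N .$$

By (8) and the first bound,

$$\frac{d\log M}{dx}\ge-\frac{2\alpha-1}{N(1-x^2)}\qquad\text{on }[1/n,x_1].$$

Let $\Delta=\operatorname{artanh}x_1-\operatorname{artanh}(1/n)$. Since $\Omega\ge Nt^2/(n(1-x^2))$, the second bound gives

$$\Delta^2\le\sinh^2\Delta=\frac{(nx_1-1)^2}{(n^2-1)(1-x_1^2)}\le\frac{0.91\,n}{n^2-1}\le\frac1n .$$

At $x=1/n$ we have $M=sNg(1/n)^{s-2}$. Therefore

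$$M(x_1)\ge2g(1/n)^{s-2}\Big(\frac n{2\alpha}+1-\frac{1-1/(2\alpha)}{\sqrt n}\Big).$$

The last fraction is less than $0.11$. By Lemma 2.5, $M(x_1)\ge2g(1/n)^s\ge2\kappa^s$. □

The exponent $\alpha$ suits the central rule, and we have estimated the other rules with the exponent $2/3$. It remains to join the two weights.

**Proof of Proposition 2.2 for even $d$:** For $d=2$ only the central rule needs checking, and $w=(1-x^2)^\alpha$ works. For $d\ge4$ put

$$\xi=0.54\ \ (d=4),\qquad\xi=0.93/m\ \ (d=6,8,10),\qquad\xi=0.8/m\ \ (d\ge12).$$

Then $\xi\ge1/n$ and $y(\xi)\ge\xi$. For $d=4$ and $6$ the values of $y(\xi)$ are $0.543\ldots$ and $0.314\ldots$. For $d\ge8$ use $y(\xi)\ge c(\xi-1/d)$, with $c_8>2.18$ and $c_{12}>2.7$. Now $y$ is concave on $[1/n,1]$ and convex on $[-1,0]$, with $y(\pm1)=\pm1$ and $y(0)<0$. Hence

$$|y(x)|\ge|x|\quad\text{whenever }|x|\ge\xi.\tag{9}$$

Let $\beta=\alpha-2/3$ and $z_0=\xi/\sqrt{1-\xi^2}$. For $z\ge0$ consider the tent function

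$$H(z)=\max\big\{0,\ \min\{2\beta z,\ (2\beta+\tfrac16)z_0-\tfrac z6\}\big\}.$$

Define

$$w(x)=(1-x^2)^{2/3}e^{-\chi(x)},\qquad\chi(x)=\int_0^{\arcsin|x|}H(\tan\varphi)\,d\varphi .$$

Then $0\le\chi\le\chi_0:=\beta(1+12\beta)z_0^2$, which is the area under $H$.

We check that $w$ is a weight. It is even and at most 1, and $1/w$ is integrable. For $x=\sin\varphi\ge0$ and $z=\tan\varphi$, we have $(\log U)'=z/6+H(z)$. This is nondecreasing and vanishes at $0$, so $U$ is convex. Also $-dw/dx=wJ/\cos\varphi$, where $J=4z/3+H(z)\le2\alpha z$. This expression increases with $\varphi$, since almost everywhere

$$dJ/d\varphi-J(J-z)\ge\tfrac76(1+z^2)-2\alpha(2\alpha-1)z^2>0 .$$

So $w$ is concave.

The ratio $w(x)/(1-x^2)^\alpha$ is nondecreasing in $|x|$ and equals 1 for $|x|\le\xi$. Thus (9) and Lemma 2.6 give (1) for the central rule.

For the other rules it suffices to show that $\Gamma_{i,l}\,e^{\chi_0}\le\kappa$. Lemma 2.5 and its table give

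$$\chi_0\le0.05\ \ (d=4),\qquad\chi_0\le0.16/m^2\ \ (d=6,8,10),\qquad\chi_0\le0.188/m^2\ \ (d\ge12).$$

For $l=0$ use Lemma 2.3(a), together with (4) or $4^{1/3}e^{0.05}<\kappa_4$.

Otherwise $1\le l\le m-2$ and $i\ge l+3$. Lemma 2.6, applied at the point $x=1/(d+1/3)$ where $G_{m,m-1}$ is attained, gives $G_{m,m-1}\le\kappa e^{\beta/(4m^2)}$. By Lemmas 2.3(c) and 2.4,

$$\log\frac{\Gamma_{i,l}\,e^{\chi_0}}\kappa\le\Big(\chi_0+\frac\beta{4m^2}\Big)-\Big(\frac{1/6-0.07}{m^2}+\frac1{6(m+1)^2}\Big).$$

For $3\le m\le5$ the right side is at most $(0.181-0.190)/m^2$. For $m\ge6$ it is at most $(0.218-0.219)/m^2$. Both are negative. □

## 3 The Lower Bound

A message has *type* $(a,b)$ if it equals 1 with probability $a$ when its vertex is labeled 1, and with probability $b$ when it is labeled 0. In a layered algorithm, all messages produced in one layer have the same type. The messages entering a copy of $T$ are independent given the labels of that copy. A final message of type $(a,b)$ is correct with probability $(1+a-b)/2$.

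**Proposition 3.1:** *If $\kappa_d\theta^h>1$, then the problem is one-bit solvable with a single rule.*

**Proof:** Let $\mathbf A$ output 1 exactly when at most $d/2$ of its inputs are 1. Feed it messages of type $(p_*+\delta,p_*-\delta)$. Code the labels of the leaves of $T$ by signs $s_j$, and the label of its root by $s$. Given the labels, the output is 1 with probability

$$1-F(p_*)-\frac{\kappa_d\delta}d\sum_js_j+O(\delta^2).$$

We have $1-F(p_*)=p_*$ and $\mathbf E[s_j\mid s]=\theta^hs$. So for a small fixed $\delta>0$, the output has a type $(a,b)$ with

$$a<p_*-\delta<p_*+\delta<b .$$

Let $\Lambda$ be the affine map with $\Lambda(a)=p_*-\delta$ and $\Lambda(b)=p_*+\delta$. Its slope is in $(0,1)$ and it has a fixed point in $(a,b)$, so it maps $[0,1]$ into itself.

The rule $\Lambda\circ\mathbf A$ turns the type $(p_*+\delta,p_*-\delta)$ into $(p_*-\delta,p_*+\delta)$. Since the labeling is symmetric, it also turns the second type into the first. Choose $\mathbf A_0$ to produce the first type if $n$ is even and the second if $n$ is odd. The guess is then correct with probability exactly $1/2+\delta$. □

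## 4 The Upper Bound

An *experiment* $E=(P_1,P_0)$ is a pair of distributions on a finite set, one for each value of a label. It *dominates* $E'$ if some channel takes $P_1$ to $P'_1$ and $P_0$ to $P'_0$. By Blackwell's theorem for two hypotheses [1], this holds if and only if

$$\max_S\big(P_1(S)-tP_0(S)\big)\ge\max_S\big(P'_1(S)-tP'_0(S)\big)\qquad\text{for all }t>0.$$

Let $\mathcal N_\theta E$ be the experiment obtained by first flipping the label with probability $(1-\theta)/2$. Domination is preserved by $\mathcal N_\theta$ and by independent products. Let $B_k(a,b)$ consist of $k$ conditionally independent messages of type $(a,b)$.

**Definition 4.1:** *For $0<b<a<1$, write*

$$2a-1=\sin(\psi+\eta),\qquad2b-1=\sin(\psi-\eta),\qquad \eta>0,\quad|\psi|+\eta<\pi/2.$$

*Put $\sigma=|\sin\psi|<\cos\eta$ and*

$$\mu=\frac{a-b}{\max\{a+b,\,2-a-b\}}=\frac{\cos\psi\,\sin\eta}{1+\sigma\cos\eta}.$$

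*For $0<\tau\le1$, let $(a_\tau,b_\tau)$ be the type with the same $\psi$ and with $\mu$ replaced by $\tau\mu$.*

The type is well defined because $\mu$ increases with $\eta$. Indeed, along this family,

$$\tau\frac{d\eta}{d\tau}=\nu:=\frac{\sin\eta\,(1+\sigma\cos\eta)}{\sigma+\cos\eta}=\frac{\sin\eta}{\sqrt{1-\mu^2}},\tag{10}$$

where $\eta$ and $\mu$ take their current values.

**Lemma 4.2:** *For all $k\geq1$ and $0<\theta\le1$, $B_k(a_\theta,b_\theta)$ dominates $\mathcal N_\theta B_k(a,b)$.*

**Proof:** Fix $t>0$. For $\tau\in[\theta,1]$ consider the experiment $\mathcal N_{\theta/\tau}B_k(a_\tau,b_\tau)$. Let $f(p)$ be the probability of a set $S$ under i.i.d. bits of mean $p$. Then

$$P_1(S)-tP_0(S)=e_1f(a_\tau)-e_0f(b_\tau),$$

where $e_1+e_0=(1+t)\theta/\tau$ and $e_1-e_0=1-t$. We must show that the maximum over $S$ is nonincreasing in $\tau$. It is a maximum of finitely many smooth functions. So it suffices to find, at each $\tau$, a maximizing $S$ with nonpositive derivative.

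Drop the subscript $\tau$ and let $g=f'$. By (10), $\tau$ times the derivative is

$$e_1u\,g(a)+e_0v\,g(b)-\frac{e_0+e_1}2\int_b^ag,\qquad u=\nu\sqrt{a(1-a)},\quad v=\nu\sqrt{b(1-b)}.\tag{11}$$

This vanishes if $S$ is empty or everything. If neither set is a maximizer, then $e_0,e_1>0$. The Neyman–Pearson lemma then gives a maximizer which is a threshold set, so $g(p)$ is proportional to $p^i(1-p)^{k-1-i}$. It also gives

$$\frac{e_0}{e_1}=r\,\frac{g(a)}{g(b)},\qquad\frac{1-a}{1-b}\le r\le\frac ab .$$

After division by $e_1$, (11) is affine in $r$, so we check the two endpoints. At both,

$$u+rv=\nu\sqrt r\,\big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\big)=\nu\sqrt r\cos\psi=\frac{\sqrt r\,(a-b)}{\sqrt{1-\mu^2}}.$$

Writing $\bar g$ for the mean of $g$ over $[b,a]$, we therefore need

$$\frac12\Big(\frac1{\sqrt r\,g(a)}+\frac{\sqrt r}{g(b)}\Big)\bar g\ \ge\ \frac1{\sqrt{1-\mu^2}}.\tag{12}$$

Parametrize $[b,a]$ affinely by $s\in[-1,1]$. Then $g$ is proportional to $\prod_{j<k}(1+x_js)$, and $r=(1+x_k)/(1-x_k)$. Here each of $x_1,\dots,x_k$ is either $\frac{a-b}{a+b}$ or $-\frac{a-b}{2-a-b}$, so $\mu\le|x_j|<1$.

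For $k=1$ the left side of (12) equals $(1-x_1^2)^{-1/2}$. For $k\ge2$ it is at least $\bar g/\sqrt{g(a)g(b)}$, which for $k=2$ again equals $(1-x_1^2)^{-1/2}$. For $k\ge3$, pair $s$ with $-s$ and use AM–GM:

$$\frac{\bar g}{\sqrt{g(a)g(b)}}\ge\int_0^1\prod_{j<k}\sqrt{\frac{1-x_j^2s^2}{1-x_j^2}}\,ds\ge\frac{1-\mu^2/3}{1-\mu^2}\ge\frac1{\sqrt{1-\mu^2}}.\qquad\square$$

**Lemma 4.3:** *Suppose the leaves of $T$ send messages of type $(a,b)$, with $0<b<a<1$, and $\theta>0$. As an experiment on the label of the root, these messages are dominated by $B_d(a_{\theta^h},b_{\theta^h})$.*

**Proof:** The experiment at a vertex is the product of $\mathcal N_\theta E$ over the experiments $E$ at its children. By induction and Lemma 4.2, the experiment at a vertex of height $j$ with $k$ leaves below it is dominated by $B_k(a_{\theta^j},b_{\theta^j})$. □

Given a weight $w$, we measure a type by

$$D(a,b)=\Big|\int_b^a\frac{dp}{w(2p-1)}\Big|.$$

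Thus $|a-b|\le D(a,b)\le D(1,0)<\infty$.

**Lemma 4.4:** *For every weight, $D(a_\tau,b_\tau)\le\tau D(a,b)$. Moreover, for every $\delta>0$ there is $\gamma>0$, depending only on $\delta$ and $w$, such that $D(a_\tau,b_\tau)\ge\delta$ implies $D(a_\tau,b_\tau)\le\tau^{1+\gamma}D(a,b)$.*

**Proof:** By symmetry assume $\psi\ge0$. Let $W(\varphi)=U(\varphi)(\cos\varphi)^{-1/6}$. Then

$$D=\int_0^\eta I(t)\,dt,\qquad I(t)=\tfrac12\big(W(\psi+t)+W(\psi-t)\big).$$

Put $U_\pm=U(\psi\pm t)$ and

$$\lambda=\Big(\frac{\cos(\psi-t)}{\cos(\psi+t)}\Big)^{1/12},\qquad S(t)=\cos(\psi+t)\cos(\psi-t)=\cos^2\psi-\sin^2t.$$

We have

$$2I\,S^{1/12}=\lambda U_++U_-/\lambda=(U_++U_-)/\lambda+(\lambda-1/\lambda)U_+ .$$

Since $U$ is even and convex, $U_+\ge U_-$, and both $U_+$ and $U_++U_-$ are nondecreasing in $t$. So this expression is nondecreasing in $\lambda\ge1$ for fixed $t$, and in $t$ for fixed $\lambda$. As $\lambda\geq1$ is nondecreasing in $t$, so is $IS^{1/12}$. Therefore, for $t\le\eta$,

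$$\frac{I(t)}{I(\eta)}\le\Big(\frac{S(\eta)}{S(t)}\Big)^{1/12}\le1-\frac{\sin^2\eta-\sin^2t}{12\,S(t)}\le1-\frac{\sin^2\eta-\sin^2t}{12\cos^2\psi\,\cos^2t}.$$

The mean of $(\sin^2\eta-\sin^2t)/\cos^2t$ over $[0,\eta]$ is $1-\frac{\sin2\eta}{2\eta}$. By the classical inequality $\frac{\sin s}s\le\frac{2+\cos s}3$, this is at least $\frac23\sin^2\eta$. Hence

$$D\le\eta\,I(\eta)(1-Z/18),\qquad Z=\sin^2\eta/\cos^2\psi .\tag{13}$$

Let $z=\tan(\eta/2)$ and $\rho=(1-\sigma)/(1+\sigma)$. Since $\sigma<\cos\eta\le1$,

$$\frac\nu{\sin\eta}=1+z^2\,\frac{(1-\sigma)(1+\cos\eta)}{\sigma+\cos\eta}\ge1+2\rho z^2,\qquad Z=z^2\,\frac{(1+\cos\eta)^2}{1-\sigma^2}\ge\frac{z^2}\rho .$$

Since $2\rho+1/(18\rho)\ge2/3$ and $\eta\ge\sin\eta$, we get

$$\nu+\eta Z/18\ \ge\ (1+\tfrac23z^2)\sin\eta\ =:\ \eta\,(1+\gamma(\eta)).\tag{14}$$

The continuous function $\gamma(\eta)$ is positive on $(0,\pi/2]$. Indeed, $\eta\gamma(\eta)$ tends to 0 with $z$, and its derivative in $z$ is $4z^4/(3(1+z^2)^2)$.

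By (10), (13) and (14), along the family $(a_\tau,b_\tau)$,

$$\frac{d\log D}{d\log\tau}=\frac{\nu I(\eta)}D\ge1+\gamma(\eta).$$

Integration gives the first claim. If $D(a_\tau,b_\tau)\ge\delta$, then the integrability of $W$ bounds $\eta$ from below throughout $[\tau,1]$, in terms of $\delta$ and $w$ only. This gives the second claim. □

**Proof of Theorem 1.2:** Proposition 3.1 gives one direction. Suppose that $\kappa_d\theta^h\le1$. Then $\theta<1$, and we may assume $\theta>0$.

Fix $\delta>0$, and consider a layered algorithm for $T_n$ which is correct with probability greater than $1/2+\delta$. By continuity we may assume that all the $\mathbf A_k$ take values in $(0,1)$. Take $w$ from Proposition 2.2. Let $D_k$ be the value of $D$ at the type produced by $\mathbf A_k$.

Integrating (1) shows that every rule satisfies $D(f(a),f(b))\le\kappa_dD(a,b)$. Let $(a,b)$ be the type entering layer $k+1$. We have $a\ne b$, since otherwise the guess would be independent of the root. By the symmetry of the labeling we may take $a>b$.

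By Lemma 4.3, the type leaving that layer can also be produced by applying some rule to $B_d(a_{\theta^h},b_{\theta^h})$. Lemma 4.4 then gives

$$D_{k+1}\le\kappa_dD(a_{\theta^h},b_{\theta^h})\le\kappa_d\theta^hD_k\le D_k .$$

Since $D_n\ge2\delta$, we have $D(a_{\theta^h},b_{\theta^h})\ge2\delta/\kappa_d$ in every layer. The second part of Lemma 4.4 therefore gives $D_{k+1}\le\theta^{h\gamma}D_k$, with $\gamma>0$ independent of $n$ and of the algorithm. Thus

$$2\delta\le\theta^{h\gamma n}D(1,0),$$

which fails for large $n$. □

**Remarks:**

1. When $b=1-a$, we have $\psi=0$ and $\mu=2a-1$, so $(a_\theta,b_\theta)$ is the type seen through one noisy edge. In this case Lemma 4.3 is the domination lemma of [3] for trees with all leaves at one level.
2. Fixing the coins in Proposition 3.1 at their best values gives a deterministic one-bit algorithm, whose rules depend on the position. So for even $d$ the symmetric threshold can also be passed without randomness.

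## 5 Discussion

### 5.1 Why the Disjoint Tree Is Not Enough

The upper bound in [8] compares $T$ with the tree $Dis(T)$, in which the paths from the root to the leaves are made disjoint. This comparison fails for asymmetric messages.

Let the root of $T$ have one child, which has two children. Let $0<\theta<1$, and let the leaves send messages of type $(p+\delta,p-\delta)$, where $0<\delta<p<1/2$. Given the sign $s$ of the root, both messages are 0 with probability

$$(1-p)^2-2(1-p)\delta\theta^2s+\delta^2\theta^2 .$$

On $Dis(T)$ the last term is $\delta^2\theta^4$ instead. So the OR of the messages has different types on the two trees, with the same difference $a-b$.

On $Dis(T)$, OR is the only rule which attains this difference, because each of the patterns $01$, $10$ and $11$ is strictly more likely when $s=1$. Hence no rule on $Dis(T)$ produces the type of OR on $T$, and $Dis(T)$ does not dominate $T$.

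### 5.2 Open Problems

Our upper bound, like those of [5], uses the assumption that all copies in a layer apply the same rule. Does $\kappa_d$ still give the threshold when each copy has its own rule?

The algorithm of Section 3 uses the value of $\epsilon$ to keep the mean of the messages at $p_*$, which is a repelling fixed point of $1-F$. For odd $d$, the symmetry of majority does this for free. For even $d$, how much of the improvement remains when $\epsilon$ is known only approximately?
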